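# Orthogonal Matching Pursuit over All Gaussian Scales Saturates in $L^2(\mathbb R^d)$, While Scale by Scale Pursuit Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussians of many widths can be fitted greedily in two ways. One can pool all widths in a single dictionary and run orthogonal matching pursuit, or exhaust one width at a time, as in the multiscale algorithm of Shekhar and Patra. We compare the two for noise free approximation in $L^2(\mathbb R^d)$ with free centers. For every nonzero smooth compactly supported target, and for a sum of two sufficiently close Gaussians, pooled pursuit with $N$ atoms has error at least $cN^{-\beta}$. The exponent $\beta$ is finite, depends on the target, and is not computed. Weak selection and arbitrary backward deletions do not remove this barrier. The multiscale algorithm has no such barrier. With its published scales and tolerance update, and a suitable starting tolerance and truncation scale, it reaches accuracy $\varepsilon$ with $O(\varepsilon^{-d/\alpha}\log^{2d}(1/\varepsilon))$ atoms whenever $f\in H^\alpha$ and $e^{|x|}f\in L^2$, for every $\alpha>0$. For finite sums of Gaussians it needs $O(\log^{2d}(1/\varepsilon))$ atoms. The order in which scales are searched can therefore change the size of the representation exponentially.

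## 1 Introduction

Sums of Gaussians with several widths are a standard model for data with structure at different resolutions. With free centers and widths, $N$ Gaussians approximate functions of smoothness $\alpha$ at the rate $N^{-\alpha/d}$, for every $\alpha$ [10, 12]. The constructions behind this fact start from a wavelet expansion of the target.

In practice the Gaussians are often chosen greedily, in one of two ways. The first pools all widths in one dictionary and runs orthogonal matching pursuit (OMP) [15, 21], possibly with backward deletions [24]. The second is the multiscale algorithm of Shekhar and Patra [18]. It runs forward selection and backward deletion at one width, freezes the result, and passes the residual to the next width. Those authors remark that applying dictionary methods directly to the pooled functions would be inefficient, but they prove no approximation order for either approach. We show that the two approaches attain different orders.

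The problem setup is the continuous version of the one in [18]. The target $f\in L^2(\mathbb R^d)$ is known without noise, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2(\mathbb R^d)$. For a center $y\in\mathbb R^d$ and a length scale $\kappa>0$, put
$$p_{y,\kappa}(x)=(\pi\kappa)^{-d/2}e^{-|x-y|^2/\kappa},\qquad g_{y,\kappa}=(2\pi\kappa)^{d/4}p_{y,\kappa}.\tag{1}$$
The *atom* $g_{y,\kappa}$ has norm one and *width* $h=\sqrt\kappa$. We say that a method *saturates* on an infinitely smooth target if its error with $N$ atoms is bounded below by a constant times a fixed power of $N$.

For general dictionaries, OMP has error $O(N^{-1/2})$ on absolutely summable combinations of atoms [2, 7], and the exponent improves when the convex hull of the dictionary has small entropy [19]. Comparisons with best $N$-term approximation use incoherence or restricted isometry conditions [4, 24], which Gaussians with free centers violate. It is known that OMP can miss the true atoms of a sum of two Gaussians [8], and that the pure greedy algorithm can converge slowly on a two term target in a specially built dictionary [7]. We know of no earlier lower bound for OMP in the Gaussian dictionary that holds for a fixed smooth target at all iterations.

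Multilevel kernel approximation has a separate literature. Wendland [22] proved convergence for prescribed centers. Recently Avesani, Iske, Multerer and Wenzel [1] obtained rates for greedy interpolation on each level, and Kempf [11] analyzed selection by thresholding the residual. These results concern kernels of finite smoothness, and their orders are tied to that smoothness.

Our lower bound rests on the stability of separated Gaussians. For one width such estimates are classical [17]. Related work treats mixtures whose means are far apart [16] and interpolating sequences for the Poisson kernel [9]. Here we need arbitrarily small separation, and atoms nested over arbitrarily many scales.

In the setting described above, this paper makes the following contributions, collected in Theorem 5.

1. We prove that pooled pursuit saturates on every nonzero $f\in C_c^\infty(\mathbb R^d)$, and on sums of two sufficiently close atoms. This covers weak selection and arbitrary deletions, for any set of length scales closed under halving.
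2. We prove that the multiscale algorithm attains every Sobolev order up to logarithms, for targets with $e^{|x|}f\in L^2$. On finite sums of Gaussians its error is $O(\exp(-cN^{1/(2d)}))$. We choose only its two inputs, the starting tolerance and the truncation scale.
3. As the main step toward the second result, we show that forward selection at one scale, with a target of norm at most one and tolerance $\lambda\to0$, yields bases in which a unit vector has coefficients at most $\lambda^{-1-o(1)}$.

## 2 Multiscale Approximation Space

Pooled pursuit will be shown to produce only separated families of atoms. This section determines what such families cannot do. The dimension $d\ge1$ is fixed, and $c,C$ denote positive constants that may change from line to line.

### 2.1 Separated networks

**Definition 1.** Identify an atom with the point $(y,h)$ of the upper half space, equipped with the hyperbolic metric $(|dy|^2+dh^2)/h^2$. A *network* is a finite sum $u=\sum_{j=1}^Na_jg_j$, where $g_j=g_{y_j,\kappa_j}$. It is *$\delta$-separated* if its atoms have pairwise distances at least $\delta$.

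Separation is invariant under translations and dilations. By volume comparison, a $\delta$-separated network has at most $C(\delta)|B|h^{-d}$ atoms with width in $(h/2,h]$ and center in a box $B$ whose sides are at least $h$.

We write $p_j=p_{y_j,\kappa_j}$ and study functions
$$v=\sum_{j=1}^Nw_jp_j+\varphi,\tag{2}$$
where the atoms are $\delta$-separated and $\varphi\in L^2$ has compact support. The case $\varphi=0$ is allowed.

Let $M$ be a large parameter and $R=\sqrt M$. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$ put
$$Y(x)=(x_1/R,\;x'/M^2),\qquad Y_j=Y(y_j).$$
If $d=1$, the primed variables are absent. Cubes are closed and parallel to the axes. The side of $Q$ is $\ell(Q)$, and $\rho Q$ is the concentric cube of side $\rho\ell(Q)$. Define
$$\mu(Q)=\sum_{Y_j\in Q,\ h_j\le\ell(Q)}|w_j|+M^{-d-1}\int_{Y(x)\in Q}|\varphi|\,dx,\qquad b(Q)=\frac{\mu(Q)}{\ell(Q)^{d/2}}.$$
By Cauchy–Schwarz, $\varphi$ contributes at most $\|\varphi\|/M$ to $b(Q)$. Replacing $v$ by $a^dv(y_0+a\,\cdot)$ preserves the weights $w_j$ and transports $\mu$ by the corresponding translation and dilation.

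### 2.2 Cancellation across scales

The first lemma says that an atom can be cancelled accurately only with the help of much finer atoms on both sides of it. The proof tests $v$ against a complex Gaussian, as in the FBI transform [13].

**Lemma 1.** *There are $\gamma,\theta_0\in(0,1/100)$, depending only on $d$, with the following property. Let $0<\theta\le\theta_0$, let $M$ be large in terms of $d,\theta,\delta$, and put $k=\lfloor\gamma M/2\rfloor$. Suppose that*

1. *the sum (2) contains $p_{0,1}$ with weight $1$;*
2. *$\mu([-\rho,\rho]^d)\le(6\rho)^{\gamma M}$ for all $\rho\ge1$;*
3. *$\|v-\psi\|+\|\partial_1^k\psi\|\le e^{-10M}$ for some $\psi\in H^k(\mathbb R^d)$.*

*Then each of the two sets $\{Y\in[-7,7]^d:\pm Y_1\ge1/10\}$ contains a cube $P$ of side $\theta$ with $\mu(P)\ge e^{-6M}$.*

*Proof.* Suppose the conclusion fails along a sequence $M\to\infty$. By reflection we may assume that it fails for the plus sign.

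Call an atom *fine* if $h_j\le\theta$, *middle* if $\theta<h_j\le120$, and *coarse* otherwise. We regard $\varphi$ as a superposition of fine atoms with $\kappa=0$, so sums over fine atoms include an integral against $\varphi(y)\,dy$.

Put $\tau=1+i$ and $TF=F*p_{0,\tau}$. We evaluate $TF$ at points $(z,x')$ with $z\in\mathbb C$, $x'$ real and $|x'|\le M^2$. Here $p_{y,\kappa}$ is continued analytically in $\kappa$ and $x_1$, and $Tp_{y,\kappa}=p_{y,\kappa+\tau}$. Cauchy–Schwarz gives
$$|TF(z,x')|\le Ce^{(\operatorname{Im}z)^2}\|F\|.\tag{3}$$
Since $\operatorname{Re}(\kappa+\tau)^{-1}\ge(2+2\kappa)^{-1}$ and $|\kappa+\tau|\ge1+\kappa$, we also have
$$|Tp_j(z,x')|\le\exp\frac{5|z|^2-\frac M4(|Y_j|-1)_+^2}{1+\kappa_j}.\tag{4}$$
By hypothesis 2, the atoms with $h_j\le\rho$ and $|Y_j|\le n\rho$ have total absolute weight at most $M^{d+1}(6n\rho)^{\gamma M}$. Summing over shells gives, for large $M$,
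$$\sum_{h_j\le\rho}|w_j|\,e^{-cM(|Y_j|/\rho-1)_+^2}\le(C\rho)^{\gamma M}\qquad(\rho\ge1),\tag{5}$$
where $C$ depends only on $c$ and $d$. The constants in Steps 1–3 depend only on $d$.

*Step 1: coarse atoms.* Fix $x'$, let $m=\lceil\gamma M\rceil$, and put
$$\Gamma(z)=\sum_{\rm coarse}w_jTp_j(z,x')-T\psi(z,x').$$
For a coarse atom, apply (4) and Cauchy's estimate on the disc $|z|\le Rh_j/20$. On $|z|\le3R$, the function $Tp_j$ differs from its Taylor polynomial of degree $m$ by at most
$$2\Big(\frac{60}{h_j}\Big)^{m+1}e^{M/80}\exp\Big(-\frac{M(|Y_j|-1)_+^2}{4(1+\kappa_j)}\Big).$$
Multiply by $|w_j|$ and sum over dyadic ranges of $h_j$, using (5). The total is at most $C^{\gamma M}e^{M/80}$.

On the same disc, (3) and hypothesis 3 give $|T(v-\psi)|\le1$. They also show that $T\psi$ is within $Ce^{-M}(3R)^k/k!\le1$ of its Taylor polynomial of degree $k-1$. Thus $\Gamma$ is within $C^{\gamma M}e^{M/80}$ of a polynomial of degree at most $m$ on $|z|\le3R$.

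On the segment $[-R/20,R/20]$, write $\Gamma$ as $T(v-\psi)$ minus the fine and middle terms. Then (4) and (5) give $|\Gamma|\le C^{\gamma M}e^{M/80}$ there. By Bernstein's growth inequality, a polynomial of degree at most $m$ grows by a factor of at most $121^m$ from this segment to the disc. For small $\gamma$ we conclude that
$$|\Gamma(z)|\le e^{M/20}\qquad(|z|\le3R).$$

*Step 2: fine atoms.* Put
$$q(Y_1,\kappa,Z)=-\operatorname{Re}\frac{(Y_1-Z)^2}{\kappa+\tau},\qquad Z_0=1+2i,$$
so that
$$|Tp_j(RZ,x')|\le\exp\Big(Mq(Y_{j,1},\kappa_j,Z)-\frac{|x'-y_j'|^2}{2+2\kappa_j}\Big).$$
Direct calculation gives
$$q(Y_1,0,Z_0)=4-\tfrac12(Y_1-3)^2,\qquad q(0,1,Z_0)=\tfrac25.$$
Hence we can fix $\theta_0$ so that, for $\kappa\le\theta_0$ and $|Z-Z_0|\le\theta_0$, we have $q\le5-cY_1^2$ everywhere and $q\le-cY_1^2$ when $Y_1\notin[1/8,6]$.

A fine atom with $Y_j$ outside $B=[1/8,6]\times[-2,2]^{d-1}$ therefore satisfies $|Tp_j(RZ,x')|\le e^{-cM(|Y_j|-1)_+^2}$. By (5), these atoms contribute at most $C^{\gamma M}$.

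Cover $B$ by $C\theta^{-d}$ cubes of side $\theta$ lying in the set with the plus sign. Since the conclusion fails, the fine atoms in $B$ contribute at most $C\theta^{-d}M^{d+1}e^{-6M}e^{5M}\le1$. Together with Step 1, this shows that for small $\gamma$ the middle part $U=\sum_{\rm middle}w_jTp_j$ satisfies
$$|U(RZ,x')|\le e^{M/10}\qquad(|Z-Z_0|\le\theta_0,\ |x'|\le M^2).\tag{6}$$

*Step 3: a dominant middle atom.* For a constant $\Lambda\ge20$, maximize
$$S(j,Z)=M^{-1}\log|w_j|+q(Y_{j,1},\kappa_j,Z)-\Lambda|Z-Z_0|^2-\Lambda|Y_j'|^2$$
over middle atoms and $Z\in\mathbb C$. We have $M^{-1}\log|w_j|\le\gamma\log(6(120+|Y_j|))$ and $q\le5|Z|^2-cY_{j,1}^2$. Therefore
$$S(j,Z)\le C-cY_{j,1}^2-\tfrac\Lambda2\big(|Z-Z_0|^2+|Y_j'|^2\big).$$
The maximum is attained at some pair $(*,Z_*)$, and it is at least $2/5$ by hypothesis 1. Fixing $\Lambda$ large, we get $|Y_*|\le C$, $|Z_*-Z_0|\le\theta_0/2$ and $|Y_*'|\le\theta_0/2$.

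Take $\gamma$ so small that $M^{-1}\log|w_*|\le1/5$. This is the last condition on $\gamma$. It gives $q_*:=q(Y_{*,1},\kappa_*,Z_*)\ge1/5$.

For middle atoms define
$$z_*=RZ_*,\quad\tau_j=\kappa_j+\tau,\quad s_j=\frac{2(y_{j,1}-z_*)}{\tau_j},\quad\sigma_j=s_j-s_*,\quad\eta_j=y_j'-y_*'.$$
Then $|s_*|\le CR$. Also
$$4Mq_*=-\operatorname{Re}(s_*^2\tau_*)\le(2+\kappa_*)(\operatorname{Im}s_*)^2,$$
so $|\operatorname{Im}s_*|\ge cR$. In the identity
$$2(y_{j,1}-y_{*,1})=\sigma_j\tau_j+s_*(\kappa_j-\kappa_*)$$
take first imaginary parts and then absolute values. This gives
$$R|\kappa_j-\kappa_*|+|y_{j,1}-y_{*,1}|\le C|\sigma_j|.\tag{7}$$

*Step 4: passage to the limit.* Constants may now depend on $\theta$ and $\delta$, but not on $M$. By (7) and separation,
$$|\sigma_j|+|\eta_j|\ge c\quad(j\ne*),\qquad\#\{j:|\sigma_j|\le\rho,\ |\eta_j-\eta|\le1\}\le C\rho\tag{8}$$
for all $\rho\ge1$ and $\eta\in\mathbb R^{d-1}$. Expanding the squares, we can write
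$$\frac{U(z_*+\zeta,\,y_*'+x')}{w_*Tp_*(z_*+\zeta,\,y_*')}=\sum_jB_j\exp\Big(\sigma_j\zeta-(\tau_j^{-1}-\tau_*^{-1})\zeta^2-\frac{|x'-\eta_j|^2}{\tau_j}\Big),\tag{9}$$
with constants $B_j$ and $B_*=1$. For fixed $\zeta$ and $x'$, the denominator has modulus at least $e^{2M/5-O(R)}$. By (6), the left side of (9) tends to zero.

Next expand the inequality $S(j,Z_*+\zeta/R)\le S(*,Z_*)$. For $j=*$, the terms linear in $\zeta$ must cancel. Using this for general $j$ gives
$$\log|B_j|+\operatorname{Re}(\sigma_j\zeta)-(\Lambda+1)|\zeta|^2\le C+\Lambda M\big(|Y_j'|^2-|Y_*'|^2\big).$$
Since $Y_j'=Y_*'+\eta_j/M^2$, optimizing over $\zeta$ yields
$$|B_j|\le C\exp\big(-c|\sigma_j|^2+C|\eta_j|^2/M\big).\tag{10}$$

Pass to a subsequence along which $\tau_*\to\tau_\infty$ and the measures $\sum_jB_j\delta_{(\sigma_j,\eta_j)}$ converge vaguely to a measure $\Xi$. By (8), $\Xi$ is atomic, has mass $1$ at $(0,0)$, and its support obeys the counting bound in (8). Its masses are at most $Ce^{-c|\sigma|^2}$.

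By (8) and (10), the tails of the sum in (9) are uniformly small. By (7), $\tau_j-\tau_*\to0$ when $\sigma_j$ stays bounded. Therefore
$$\int e^{\sigma\zeta}\,e^{-|x'-\eta|^2/\tau_\infty}\,d\Xi(\sigma,\eta)=0\qquad\text{for all }\zeta,x'.$$
For fixed $\zeta$, this is the convolution of a tempered measure in $\eta$ with a Gaussian whose Fourier transform has no zeros. That measure is therefore zero. Its mass at $\eta=0$ gives
$$\sum_\sigma\Xi(\{(\sigma,0)\})\,e^{\sigma\zeta}=0\qquad\text{for all }\zeta.$$
Hence all moments $\sum_\sigma\Xi(\{(\sigma,0)\})\sigma^n$ vanish.

List the nonzero points of this sum by increasing modulus as $\sigma^{(1)},\sigma^{(2)},\dots$. By (8), $|\sigma^{(n)}|\ge cn$. The Taylor series of
$$E(\sigma)=\prod_n\big(1-(\sigma/\sigma^{(n)})^2\big)$$
is thus majorized by $\prod_n(1+|\sigma|^2/(cn)^2)\le e^{C|\sigma|}$. We may sum it term by term against the masses, which gives
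$$0=\sum_\sigma\Xi(\{(\sigma,0)\})E(\sigma)=\Xi(\{(0,0)\})=1.$$
This contradiction proves the lemma. ∎

To iterate Lemma 1 we need locations where its growth hypothesis holds. We use a variant of the doubling cubes of non-homogeneous harmonic analysis [20].

**Definition 2.** Let $D_Q(P)$ be the least $\rho\ge1$ with $P\subset\rho Q$. A cube $Q$ is *good* if $b(Q)>0$ and $b(P)\le D_Q(P)^k\,b(Q)$ for every cube $P$.

The function $b$ is bounded and upper semicontinuous, and tends to zero as the cube shrinks, grows or moves to infinity. So it has a global maximizer, and this cube is good if $b\not\equiv0$.

Likewise, if $b(P)>0$, then $b(\cdot)/D_P(\cdot)^k$ has a maximizer $P^*$. Since $D_P(P')\le D_{P^*}(P')D_P(P^*)$ for every cube $P'$,
$$P^*\text{ is good},\qquad b(P^*)\ge D_P(P^*)^k\,b(P).\tag{11}$$

Put $D_0=40e^{21/\gamma}$. From now on $\theta\le\min(\theta_0,D_0^{-2})$ is the reciprocal of a fixed integer, and $M$ is any sufficiently large number.

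**Lemma 2.** *Let $Q$ be good, and suppose that $\psi\in H^k$ satisfies*
$$\|v-\psi\|+\ell(Q)^k\|\partial_1^k\psi\|\le e^{-11M}b(Q).$$
*Then there are good cubes $Q_+,Q_-$ with*
$$b(Q_\pm)\ge e^{-7M}b(Q),\qquad\ell(Q_\pm)^k\le e^{-7M}\ell(Q)^k.$$
*The cubes $50Q_\pm$ lie in $50Q$, at distance at least $\theta\ell(Q)/50$ from each other.*

*Proof.* Normalize so that $\ell(Q)=\mu(Q)=1$. We first find $a\in[\theta,1]$ and cubes $P_\pm\subset20Q$ of side $\theta a$, with $\mu(P_\pm)\ge e^{-7M}$, whose centers are at least $a/25$ apart in the maximum norm.

Suppose that atoms with $h_j>\theta$ supply at least half of $\mu(Q)$. There are at most $CM^{2d}$ of them, so one has $|w_j|\ge2^{-k}$. Put $a=h_j$ and consider $a^dv(y_j+a\,\cdot)/w_j$, transforming $\psi$ in the same way. Hypotheses 1 and 3 of Lemma 1 hold. Hypothesis 2 holds because $Q$ is good:
$$2^k\mu(3\rho Q)\le2^k(3\rho)^{k+d/2}\le(6\rho)^{\gamma M}.$$
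Lemma 1, transported back, gives $P_\pm$.

Otherwise, $\varphi$ and the atoms with $h_j\le\theta$ supply at least half of $\mu(Q)$. Divide $Q$ into cubes of side $\theta$. Those with $\mu\ge\theta^d/4$ together carry mass at least $1/4$. Since $Q$ is good, a subcube of side $1/20$ has $\mu\le20^{-d/2}<1/4$. Hence two of these small cubes have centers at least $1/25$ apart. We take them as $P_\pm$, with $a=1$.

In both cases put $Q_\pm=P_\pm^*$ and $D=D_{P_\pm}(Q_\pm)$. Then $Q_\pm\subset(20+D\theta)Q$. By (11) and the goodness of $Q$,
$$D^ke^{-7M}\le b(Q_\pm)\le(20+D\theta)^k.$$
As $k\ge\gamma M/3$, this gives $D\le e^{21/\gamma}(20+D\theta)$, and so $D\le D_0$. Thus $\ell(Q_\pm)\le D_0\theta\le1/D_0$, and $D_0^{-k}\le e^{-7M}$. Finally $50Q_\pm\subset50D_0P_\pm$, a cube of side at most $a/50$. This gives the inclusion and the distance bound. ∎

**Lemma 3.** *Let $Q$ be good, let $50Q$ be disjoint from $Y(\operatorname{supp}\varphi)$, and let $\psi\in H^k$ satisfy $\ell(Q)^k\|\partial_1^k\psi\|\le\frac12e^{-11M}b(Q)$. Then*
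$$\|v-\psi\|\ge\tfrac12e^{-11M}N^{-\beta}b(Q),\qquad\beta=7M/\log2.$$

*Proof.* Suppose not, and apply Lemma 2 repeatedly. In generation $n$ we have $b\ge2^{-n\beta}b(Q)$, and the ratio $\ell^k/b$ never increases. So Lemma 2 applies to every generation with $2^n\le N$. This produces more than $N$ disjoint cubes in $50Q$ with $\mu>0$. Each contains some $Y_j$, which is impossible. ∎

### 2.3 Limits of approximation by separated networks

**Theorem 1.** *For each $\delta>0$ there are an integer $k\ge20d$ and constants $C,\beta$ such that every $\delta$-separated network $u=\sum_{j=1}^Na_jg_j$ and every $\psi\in H^k(\mathbb R^d)$ satisfy*
$$|a_j|\le C\big(N^\beta\|u-\psi\|+h_j^k\|\partial_1^k\psi\|\big)\qquad(1\le j\le N).$$

*Proof.* Take $v=u$, $\varphi=0$, and $M$ so large that $k\ge20d$. Assume $a_j\ne0$. The cube $P$ with center $Y_j$ and side $h_j$ has $b(P)\ge|a_j|$. By (11), the good cube $Q=P^*$ satisfies
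$$b(Q)\ge|a_j|,\qquad\ell(Q)^k/b(Q)\le h_j^k/|a_j|.$$
Either $h_j^k\|\partial_1^k\psi\|>\frac12e^{-11M}|a_j|$, or Lemma 3 applies to $Q$. Both cases give the claim. ∎

**Theorem 2.** *Let $\delta>0$, and let $f$ be either*

*(a) a nonzero function in $C_c^\infty(\mathbb R^d)$, or*

*(b) a sum $G_1+G_2$ of two distinct atoms at distance less than $\delta$.*

*There are $c,\beta>0$, depending on $f$, $\delta$ and $d$, such that $\|f-u\|\ge cN^{-\beta}$ for every $\delta$-separated network $u$ with $N\ge1$ atoms.*

*Proof.* (a) We may assume that $\|f\|=1$ and that $f$ is supported in the unit ball. Let $k_0,\beta_0$ be given by Theorem 1, and let $\eta\le1/8$ be a small constant fixed below. We may assume $\|f-u\|\le c\eta N^{-\beta_0-1}$, since otherwise there is nothing to prove. For small $c$ this gives
$$|a_j|\le Ch_j^{k_0}+\eta/N,\qquad\langle u,f\rangle\ge\tfrac12.\tag{12}$$

By separation, $\sum_{h/2<h_j\le h}|\langle g_j,f\rangle|\le Ch^{-d/2}$ for every $h>0$. Split the sum $\langle u,f\rangle$ at a width $h_0$, and use (12) for the narrower atoms. This gives
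$$\tfrac12\le\eta+Ch_0^{k_0-d/2}+Ch_0^{-d/2}\max_j|a_j|.$$
Choosing $h_0$ small, we obtain $\max_j|a_j|\ge c_1$, where $c_1>0$ does not depend on $u$ or $\eta$.

Now take $v=u-f$, $\varphi=-f$, $\psi=0$, and a new value of $M$. Let $Q$ be a global maximizer of $b$. It is good, and $b(Q)\ge c_1$.

A cube of side $\ell$ contains at most $CM^{2d}(\ell/h)^d$ points $Y_j$ with $h/2<h_j\le h$, for each $h\le\ell$. Summing (12) over these ranges gives
$$c_1\le b(Q)\le CM^{2d}\ell(Q)^{k_0}+C\eta+1/M,$$
with $C$ independent of $M$ and $\eta$. Fix $\eta$ with $C\eta\le c_1/4$. Since $k_0\ge20d$, it follows that $\ell(Q)\ge cM^{-1/10}$ for large $M$.

If $\|v\|>e^{-11M}c_1$, we are done. Otherwise Lemma 2 gives cubes $50Q_\pm$ at distance at least $cM^{-1/10}$. The set $Y(\operatorname{supp}f)$ has diameter at most $2M^{-1/2}$. For $M$ large in terms of $f$ and $\delta$, it therefore misses one of them. Lemma 3, applied to the corresponding $Q_\pm$, gives
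$$\|u-f\|\ge\tfrac12c_1e^{-18M}N^{-7M/\log2}.$$

(b) Let $\Delta$ be the distance between $G_1$ and $G_2$, and put $\delta'=\frac12\min(\Delta,\delta-\Delta)$. If both were within distance less than $\delta'$ of atoms of $u$, those atoms would be distinct and less than $\delta$ apart. So one of them, say $G_2$, is at distance at least $\delta'$ from every atom of $u$.

Take $k,C,\beta$ from Theorem 1 for $\delta'$, and let $h$ be the width of $G_2$. Choose $\delta''\in(0,\delta')$ so that every atom $G$ within $\delta''$ of $G_1$ satisfies $Ch^k\|\partial_1^k(G_1-G)\|\le1/2$.

If $u$ contains such an atom $G$, apply Theorem 1 to the network $u-G-G_2$ and the function $\psi=G_1-G$. The coefficient of $G_2$ is $-1$, so $1/2\le C(N+1)^\beta\|u-f\|$. Otherwise $u-f$ is itself a $\delta''$-separated network, and Theorem 1 with $\psi=0$ gives the claim. ∎

## 3 Greedy Algorithms

We now state the two algorithms. Let $\mathcal K\subset(0,\infty)$ be a nonempty set such that $\kappa/2\in\mathcal K$ whenever $\kappa\in\mathcal K$. Examples are $(0,\infty)$ and the set $\{2^{-s}:s\ge0\}$ of length scales in [18].

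> **Algorithm 1: Pooled pursuit.**
> *Input:* a target $f$ and a weakness parameter $\nu\in(0,1]$.
>
> Start with no active atoms. At all times $u$ is the orthogonal projection of $f$ on the span of the active atoms, and $r=f-u$. While $r\ne0$, perform the following steps in any order.
>
> - *Forward step.* Add an atom $g$ with length scale in $\mathcal K$ such that $|\langle r,g\rangle|\ge\nu\sup_{y\in\mathbb R^d,\,\kappa\in\mathcal K}|\langle r,g_{y,\kappa}\rangle|$.
> - *Backward step.* Remove any active atoms.

This includes OMP, weak OMP, and the forward-backward algorithm of [24] with squared loss. We count only the atoms that are currently active.

**Proposition 1.** *Every network produced by Algorithm 1 is $c_d\nu$-separated, where $c_d>0$ depends only on $d$.*

*Proof.* Consider a forward step. After a translation and a dilation, the new atom is $g_{0,1}$ and $1/2\in\mathcal K$. Let $\rho$ be the supremum in that step. It is positive because translates of a Gaussian span a dense subspace of $L^2$.

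For $|y|+|\kappa-1|\le1/4$ we have
$$p_{y,\kappa}-p_{0,1}=(p_{y,\kappa-1/2}-p_{0,1/2})*p_{0,1/2},$$
and the first factor has $L^1$ norm at most $C(|y|+|\kappa-1|)$. Every translate of $p_{0,1/2}$ has inner product at most $C\rho$ in modulus with $r$. If $g_{y,\kappa}$ is already active, it is orthogonal to $r$, so
$$c\nu\rho\le|\langle r,p_{0,1}-p_{y,\kappa}\rangle|\le C\rho\,(|y|+|\kappa-1|).$$
Hence the new atom is at distance at least $c_d\nu$ from all active atoms. Deletions preserve separation. ∎

The next algorithm is that of [18], with sums over data replaced by integrals and with free centers. We normalize the target and the first length scale to one.

> **Algorithm 2: Multiscale algorithm.**
> *Input:* a target $f$ with $\|f\|=1$, a starting tolerance $\lambda\in(0,1)$, and a truncation scale $\omega$.
>
> Put $t_0=f$. For $s=0,\dots,\omega$:
>
> 1. Set $\kappa_s=2^{-s}$ and $\lambda_s=\lambda\max\{1,2^{sd/4}\|t_s\|\}$. Start with no atoms at this scale. Let $r$ always denote $t_s$ minus its projection on the current atoms of this scale.
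> 2. *Forward selection.* Choose $y$ maximizing $|\langle r,g_{y,\kappa_s}\rangle|$. If the maximum is at least $\lambda_s$, add this atom and repeat.
> 3. *Backward deletion.* Remove atoms of this scale, keeping the total increase of $\|r\|^2$ at most $\lambda_s^2$.
> 4. Let $f_s$ be the projection of $t_s$ on the remaining atoms, and put $t_{s+1}=t_s-f_s$.
>
> *Output:* $f^\omega=f_0+\dots+f_\omega$.

**Remark 1.** In the notation of [18], $\lambda_s=\epsilon_s\vartheta_s$. Here all basis functions of one scale have the same norm $\vartheta_s$, and $\vartheta_0/\vartheta_s=2^{sd/4}$. Step 1 is therefore the published tolerance update. Since $\|t_s\|\le1$, we have $\lambda\le\lambda_s\le2^{sd/4}\lambda$. The maximum in step 2 exists because the correlation is continuous in $y$ and vanishes at infinity. Our estimates hold for any order of deletions in step 3.

## 4 Approximation Analysis

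Throughout this section $L=\log(1/\lambda)$. Least squares at one scale may create oscillations that later scales have to remove. We must show that these are not too rapid for the next scale, whose width is smaller only by the factor $\sqrt2$. Our argument needs a coefficient bound $\lambda^{-a}$ with $a<2$.

### 4.1 Single scale analysis

The following proof uses functions analogous to the Newton basis of [14]. Its last step is the geometric mean argument of Wilkinson's analysis of complete pivoting [23].

**Theorem 3.** *Let $0<\eta\le1/100$, and let $\lambda$ be small in terms of $\eta$ and $d$. Suppose that forward selection at length scale $\kappa$, with a target of norm at most $1$ and tolerance at least $\lambda$, accepts the centers $y_1,\dots,y_n$. Then $n\le\lambda^{-2}$, the centers are at least $c\sqrt{\kappa/L}$ apart with $c=c(d)$, and for all real $c_1,\dots,c_n$,*
$$\max_j|c_j|\le\lambda^{-1-10\eta}\,\Big\|\sum_jc_jg_{y_j,\kappa}\Big\|.$$

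*Proof.* Rescale so that $\kappa=1$, and write $g_y=g_{y,1}$. Each accepted atom lowers the squared residual by at least $\lambda^2$, so $n\le\lambda^{-2}$.

Let $r_l$ be the residual before step $l$, and put $F_l(y)=\langle r_l,g_y\rangle/\langle r_l,g_{y_l}\rangle$. The denominator has modulus at least $\lambda$. Maximal selection and orthogonality give
$$|F_l|\le1,\qquad F_l(y_l)=1,\qquad F_l(y_j)=0\quad(j<l).\tag{13}$$

Split $F_l$ by a smooth frequency cutoff that equals one on $|\xi|\le3\sqrt L$ and zero on $|\xi|\ge6\sqrt L$. The low frequency part has gradient at most $C\sqrt L$. Since $\hat g_0(\xi)=(2\pi)^{d/4}e^{-|\xi|^2/4}$, the high frequency part has gradient at most $C\lambda^{-1}L^de^{-9L/4}\le1$. With (13), this proves the separation of the centers.

Suppose now that $\max_j|c_j|=1$ and that $u=\sum_jc_jg_{y_j}$ satisfies $\|u\|\le\lambda^{1+10\eta}$. Translate so that the maximum is attained at the center $0$.

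*Step 1: modulated coefficients also give small functions.* Let $X$ be a standard normal vector in $\mathbb R^d$, and put $P(\xi)=\sum_jc_je^{i\xi\cdot y_j}$, so that $|P|\le n$. We have $\langle g_y,g_{\tilde y}\rangle=\mathbb E\,e^{iX\cdot(y-\tilde y)}$. Hölder's inequality therefore gives
$$\Big\|\sum_jc_je^{i\xi\cdot y_j}g_{y_j}\Big\|^2=\mathbb E\big[|P(X)|^2e^{X\cdot\xi-|\xi|^2/2}\big]\le n^{2\eta}\|u\|^{2-2\eta}e^{|\xi|^2/(2\eta)}.$$
For $|\xi|\le\eta\sqrt L$, the right side is at most $\lambda^{2+12\eta}$. Pairing with $r_l$, we get
$$\Big|\sum_jc_je^{i\xi\cdot y_j}F_l(y_j)\Big|\le\lambda^{6\eta}\qquad(|\xi|\le\eta\sqrt L,\ 1\le l\le n).\tag{14}$$

*Step 2: localization.* Let $\Phi$ be the Fourier transform of an even smooth probability density supported in the unit ball. Put
$$\chi(y)=\Phi\Big(\frac{\eta y}{2\sqrt L}\Big)^{\lfloor L\rfloor},\qquad\phi_i(y)=\Phi\big(\tfrac12\eta\sqrt L\,(y-y_i)\big),\qquad\tilde c_j=c_j\chi(y_j).$$
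The product $\chi\phi_i$ is an integral of the exponentials in (14) against a measure of total variation at most one. Also $|\chi|\le\lambda^3$ outside a ball of radius $C_\eta\sqrt L$ about the origin.

Let $I$ index the centers in that ball. By separation, $n_0=|I|\le C_\eta L^d$. For all $i,l\in I$,
$$\Big|\sum_{j\in I}\tilde c_j\phi_i(y_j)F_l(y_j)\Big|\le\rho:=2\lambda^{6\eta}.\tag{15}$$
The points $\sqrt L\,y_j$ are at least $c$ apart, and $\Phi$ decays rapidly. So $I$ can be split into $K=K(\eta,d)$ classes, within each of which $\sum_{j\ne i}|\phi_i(y_j)|\le1/2$ for every $i$.

*Step 3: determinants.* Let $1=b_1\ge\dots\ge b_{n_0}$ be the numbers $|\tilde c_j|$, $j\in I$, in decreasing order. Put $b_{n_0+1}=0$ and $\bar b_m=(b_1\cdots b_m)^{1/m}$. Let $S\subset I$ index the $m$ largest of these numbers.

By (13), the matrix $A=(F_l(y_j))_{l,j\in S}$ is triangular, with determinant $1$ and norm at most $m$. Hence it multiplies volumes of any dimension by at least $m^{-m}$.

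For $i\in S$ put $v_i=(\tilde c_j\phi_i(y_j))_{j\in S}$. By (15),
$$|Av_i|\le\sqrt m\,(\rho+n_0b_{m+1}).$$
Let $J$ be the intersection of $S$ with one class. The volume spanned by the vectors $v_i$, $i\in J$, is at least the modulus of their minor on the coordinates $J$. By diagonal dominance, this is at least $\prod_{j\in J}(|\tilde c_j|/2)$. Hadamard's inequality for the vectors $Av_i$ now gives
$$\prod_{j\in J}\frac{|\tilde c_j|}2\le m^m\big(\sqrt m\,(\rho+n_0b_{m+1})\big)^{|J|}.$$
Multiplying over the classes and taking $m$-th roots, we obtain
$$\bar b_m\le W\max(\rho,b_{m+1}),\qquad W=4n_0^{K+2}.$$

Let $m$ be the first index with $b_{m+1}\le\rho$. For $i<m$ we have $b_{i+1}\ge\bar b_i/W$, and so $\bar b_{i+1}\ge\bar b_iW^{-1/(i+1)}$. Therefore
$$2e^{-6\eta L}=\rho\ge\bar b_m/W\ge W^{-1-\log n_0}\ge\exp(-C_\eta\log^2L).$$
This is false for large $L$. ∎

To count atoms we also need to confine their centers. We use exponential weights, in the manner of Combes and Thomas [5].

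**Lemma 4.** *In the setting of Theorem 3, let $\kappa\le1$ and let $\lambda$ be small in terms of $d$. Let $P_V$ be the orthogonal projection on the span $V$ of any subset of the accepted atoms. If $|a|\le1/(12\sqrt L)$, then every $t\in L^2$ satisfies*
$$\|e^{a\cdot x}P_Vt\|\le2\|e^{a\cdot x}t\|.$$

*Proof.* Rescaling to $\kappa=1$ does not increase $|a|$. Let $u=P_Vt$ and $U=e^{a\cdot x}u$. Then $U$ is a combination of the same atoms, all translated by $a/2$. By Theorem 3 with $\eta=1/100$, its coefficients have absolute sum at most $\lambda^{-4}\|U\|$.

The part of the gradient of an atom with frequencies $|\xi|>5\sqrt L$ has norm at most $\lambda^5$. Hence $\|\nabla U\|\le6\sqrt L\,\|U\|$, and
$$\langle U,U(\cdot+a)\rangle\ge\tfrac12\|U\|^2.$$

Completing the square gives $e^{2a\cdot x}g_y(x+a)=e^{2a\cdot y-|a|^2}g_y(x)$. So the function $e^{2a\cdot x}u(x+a)$ belongs to $V$ and is orthogonal to $t-u$. This means that
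$$\langle U,U(\cdot+a)\rangle=\langle e^{a\cdot x}t,\,U(\cdot+a)\rangle\le\|e^{a\cdot x}t\|\,\|U\|.$$
Combining the last two displays proves the lemma. ∎

### 4.2 Multiscale analysis

**Theorem 4.** *There are constants $C_0,C$, depending only on $d$, with the following property. Suppose that $\|f\|=1$, $\|e^{|x|}f\|\le1/\lambda$ and $L\ge C_0(\omega+1)$. Let $\Pi$ be the projection on the frequencies $|\xi|^2>3\cdot2^\omega L$. Then Algorithm 2 selects*
$$N\le CL^{2d}\,2^{\omega d/2}$$
*atoms in total, and*
$$\|f-f^\omega\|\le\|\Pi f\|+3\lambda^{1/10}.$$

*Proof.* Let $|a|=1/(12\sqrt L)$. By Lemma 4, every residual $r$ that occurs during the run satisfies $\|e^{a\cdot x}r\|\le3^{\omega+1}/\lambda\le\lambda^{-2}$. Also $\|e^{-a\cdot x}g_{y,\kappa_s}\|\le2e^{-a\cdot y}$. Taking $a$ in the direction of $y$ gives
$$|\langle r,g_{y,\kappa_s}\rangle|\le2\lambda^{-2}e^{-|y|/(12\sqrt L)}.\tag{16}$$
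Hence all accepted centers satisfy $|y|\le48L^{3/2}$. By the separation in Theorem 3, scale $s$ accepts at most $CL^{2d}2^{sd/2}$ atoms. Summing over $s$ gives the bound on $N$.

Now let $r$ be the residual at the end of forward selection at scale $\omega$, and put $F=r*g_{0,\kappa_\omega}$. The stopping rule gives $|F|<\lambda_\omega$. Together with (16), this gives $\|F\|\le CL^d\lambda_\omega$. On the frequencies retained by $I-\Pi$ we have $\hat g_{0,\kappa_\omega}\ge2^{-\omega d/4}\lambda^{3/4}$. For large $C_0$ it follows that
$$\|(I-\Pi)r\|\le CL^d\,2^{\omega d/2}\lambda^{1/4}\le\lambda^{1/5}.\tag{17}$$

For $s<\omega$ we have $\kappa_s\ge2\kappa_\omega$, and so $\|\Pi g_{y,\kappa_s}\|\le CL^d\lambda^{3/2}$. Since $\|f_s\|\le1$, Theorem 3 with $\eta=1/100$ bounds the coefficients of $f_s$ by $\lambda^{-11/10}$. Therefore
$$\|\Pi t_\omega\|\le\|\Pi f\|+CNL^d\lambda^{2/5}\le\|\Pi f\|+\lambda^{1/5}.\tag{18}$$

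By orthogonality, (17) and (18),
$$\|r\|^2=\langle r,t_\omega\rangle\le\lambda^{1/5}+\|r\|\big(\|\Pi f\|+\lambda^{1/5}\big).$$
Thus $\|r\|\le\|\Pi f\|+2\lambda^{1/10}$. Backward deletion increases this norm by at most $\lambda_\omega\le\lambda^{1/10}$. ∎

## 5 Results

We now compare the algorithms on the same targets. Fix $\mathcal K$ and $\nu$ as in Section 3. Let $N_{\rm pool}(f,\varepsilon)$ be the least number of active atoms with which any run of Algorithm 1 has error at most $\varepsilon\|f\|$. Let $N_{\rm multi}(f,\varepsilon)$ be the least $N$ such that, for some inputs $\lambda$ and $\omega$, every run of Algorithm 2 on $f/\|f\|$ selects at most $N$ atoms and has error at most $\varepsilon$.

**Theorem 5.** *The following statements hold for nonzero $f$ as $\varepsilon\to0$. The constants $c,C,\beta>0$ may depend on $f$, $d$, $\nu$ and $\alpha$.*

1. *If $\alpha>0$, $f\in H^\alpha(\mathbb R^d)$ and $e^{|x|}f\in L^2$, then*
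$$N_{\rm multi}(f,\varepsilon)\le C\varepsilon^{-d/\alpha}\log^{2d}(1/\varepsilon).$$
2. *For every $f\in C_c^\infty(\mathbb R^d)$,*
$$N_{\rm multi}(f,\varepsilon)\le\varepsilon^{-o(1)},\qquad N_{\rm pool}(f,\varepsilon)\ge c\,\varepsilon^{-1/\beta}.$$
3. *For every finite sum $f$ of atoms,*
$$N_{\rm multi}(f,\varepsilon)\le C\log^{2d}(1/\varepsilon).$$
*If $f$ is the sum of two distinct atoms at distance less than $c_d\nu$, then*
$$N_{\rm pool}(f,\varepsilon)\ge c\,\varepsilon^{-1/\beta}.$$

*Proof.* Both lower bounds follow from Proposition 1 and Theorem 2. For the upper bounds, normalize $\|f\|=1$.

In part 1, take $L=\max(C_0,5\alpha)(\omega+1)$. Theorem 4 applies for all large $\omega$. Both $\|\Pi f\|$ and $\lambda^{1/10}$ are at most $C2^{-\omega\alpha/2}$, while $N\le C\omega^{2d}2^{\omega d/2}$. Choosing $2^{-\omega\alpha/2}$ comparable to a small multiple of $\varepsilon$ gives the claim. The upper bound in part 2 follows because part 1 then holds for every $\alpha$.

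In part 3, fix any $\omega$ and let $\lambda\to0$. The Fourier transform of $f$ has Gaussian decay, so $\|\Pi f\|\le C\lambda^c$. Taking $L=C\log(1/\varepsilon)$ in Theorem 4 gives the claim. ∎

**Remark 2.** We record three consequences.

1. The exponent $\alpha/d$ is that of the nonlinear widths of Sobolev balls on a cube [6]. Algorithm 2 attains it up to logarithms for every $\alpha$. Fixing one target in part 2 shows that Algorithm 1 misses it by a power of $N$ for every $\alpha>\beta d$.
2. The two atoms in part 3 can be taken from the dictionary itself. The best two term error is then zero. The error of ordinary OMP lies between $cN^{-\beta}$ and $CN^{-1/2}$, where the upper bound is from [7].
3. For a run of Algorithm 1 without deletions, every finite sum $f$ of atoms is either reproduced exactly after finitely many steps, or approximated with error at least $cN^{-\beta}$. Here the constants may depend on the run. Indeed, if the run does not terminate, some atom of $f$ is never selected. The selected atoms together with those of $f$ are $\delta'$-separated for some $\delta'>0$, and Theorem 1 applies to $u-f$ with $\psi=0$.

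## 6 Conclusion and future work

We have shown that the order in which Gaussian scales are searched determines the attainable approximation order in $L^2(\mathbb R^d)$. When narrower atoms compete with wider ones, orthogonal pursuit keeps its atoms a fixed hyperbolic distance apart. Accurate cancellation among such atoms requires a branching family of finer atoms, and this limits convergence on the targets of Theorem 2 to a power of $N$. When one scale is exhausted at a time, the spacing of the centers can shrink with the tolerance, and the oscillations left behind remain within reach of the next scale.

The results concern noise free approximation with free centers, and we do not prove versions for finite samples or bounded domains. The exponent $\beta$ comes from a compactness argument. Its true size is open, as is the question of whether one exponent serves all smooth compactly supported targets. The lower bound does not cover matching pursuit without orthogonalization, or orthogonal least squares [3], because Proposition 1 does not apply to them. Finally, our upper bound uses a tolerance that is a power of the desired accuracy, and it does not address spatially varying smoothness.
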